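# A Short Convergence Proof for a Repaired Synthesis Algorithm of Recursive Processes from μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura, Togashi and Shiratori stated that their algorithm identifies every recursive process over a finite alphabet in the limit, up to strong equivalence, from an enumeration of its properties in a fragment of μ-calculus. Their program, as printed, can diverge on its first input. This paper repairs the algorithm with an increasing bound on the number of process constants, and proves termination and convergence for the repaired algorithm by a short counting argument that covers the whole μ-calculus.

*Keywords:* Process Synthesis, Identification in the Limit, Strong Bisimulation, CCS, μ-calculus

## 1 Introduction

This paper gives a short proof of the synthesis theorem of Kimura, Togashi and Shiratori [7, Theorems 6 and 9]. An algorithm reads an enumeration of the μ-calculus properties of an unknown recursive process. After each formula it must output a process satisfying everything read so far, and its outputs must eventually settle on one process that is strongly equivalent to the unknown one.

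The theorem does not hold for the particular program printed in [7], as Section 2 shows. We therefore prove it for a repaired algorithm with the same input and output specification. Every conclusion of the two theorems is kept, no assumption on the target or the input is added, and the restrictions of [7] on nested fixed points are removed. The proof is self-contained and consists of Proposition 1, Theorem 3, Lemma 5 and Theorem 6.

Fix a finite set $\mathcal A$ of *actions*. *Terms* are given by

$$p ::= \mathbf 0 \mid a.p \mid p+p \mid c,$$

where $a\in\mathcal A$ and $c$ is a process constant. As in [7, Section 2], a (*recursive*) *process* is a term together with finitely many defining equations $c\stackrel{\rm def}{=}p$, one for each constant in use. We write $\mathcal P$ for the set of processes. Transitions leave the equations unchanged and are generated by the rules

$$\frac{}{a.p\xrightarrow{a}p}\qquad
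\frac{p\xrightarrow{a}p'}{p+q\xrightarrow{a}p'}\qquad
\frac{q\xrightarrow{a}q'}{p+q\xrightarrow{a}q'}\qquad
\frac{p\xrightarrow{a}p'}{c\xrightarrow{a}p'}\ (c\stackrel{\rm def}{=}p).$$

By induction on these rules, the target of a transition is a subterm of its source or of the right side of an equation. Hence *only finitely many processes are reachable from any given process*.

A symmetric relation $R$ on $\mathcal P$ is a *strong bisimulation* if $p\,R\,q$ and $p\xrightarrow{a}p'$ imply that $q\xrightarrow{a}q'$ for some $q'$ with $p'\,R\,q'$. Processes related by a strong bisimulation are *strongly equivalent*, written $p\sim q$.

The *formulae* of μ-calculus [8] are

$$f ::= \mathbf{tt}\mid x\mid f\vee f\mid\neg f\mid\langle a\rangle f\mid\mu x.f,$$

with the usual condition that, in $\mu x.f$, each free occurrence of $x$ in $f$ lies under an even number of negations. The duals $\mathbf{ff}$, $\wedge$, $[a]$ and $\nu$ are abbreviations. A formula without variables or fixed points is called *modal*.

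A valuation $V$ assigns a subset of $\mathcal P$ to each variable. The set $\|f\|_V\subseteq\mathcal P$ is defined by interpreting $\mathbf{tt}$, $x$, $\vee$, $\neg$ as $\mathcal P$, $V(x)$, union and complement, and by

$$\|\langle a\rangle f\|_V=\{p\mid p\xrightarrow{a}q\text{ for some }q\in\|f\|_V\},$$

$$\|\mu x.f\|_V=\bigcap\{X\subseteq\mathcal P\mid \|f\|_{V[X/x]}\subseteq X\}.$$

A process $p$ *satisfies* a closed formula $f$, written $p\models f$, if $p\in\|f\|$.

For $N\ge1$, an *$N$-system* is a set $S$ of triples $(i,a,j)$ with $0\le i,j<N$ and $a\in\mathcal A$. It stands for the process $c_0$ with the equations

$$c_i\stackrel{\rm def}{=}\sum_{(i,a,j)\in S}a.c_j\qquad(0\le i<N),$$

where sums are written in a fixed order and the empty sum is $\mathbf 0$. For each $N$ there are finitely many $N$-systems.

**Proposition 1**

(i) *For every process $p$ there are an $m\geq 1$ and an $m$-system that satisfies the same closed formulae as $p$.*

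(ii) *It is decidable whether a given system satisfies a given closed formula.*

**Proof.** Let $T\subseteq\mathcal P$ be closed under transitions. Define $\|f\|^T_V$ like $\|f\|_V$, with $T$ in place of $\mathcal P$ and $V(x)\cap T$ in place of $V(x)$. We show by induction on $f$ that, for all $V$,

$$\|f\|_V\cap T=\|f\|^T_V.\tag{1}$$

The cases $\mathbf{tt}$, $x$, $\vee$, $\neg$ are immediate, and the case $\langle a\rangle$ holds because $T$ is closed under transitions. For $\mu x.g$, put $F(X)=\|g\|_{V[X/x]}$ and $G(Y)=\|g\|^T_{V[Y/x]}$. The induction hypothesis gives $F(X)\cap T=G(X\cap T)$. So if $F(X)\subseteq X$, then $Y=X\cap T$ satisfies $G(Y)\subseteq Y$. Conversely, every $Y\subseteq T$ with $G(Y)\subseteq Y$ arises in this way, from $X=Y\cup(\mathcal P\setminus T)$. Taking intersections gives (1).

(i) Let $T=\{t_0,\dots,t_{m-1}\}$ be the set of processes reachable from $t_0=p$, and take the system $\{(i,a,j)\mid t_i\xrightarrow{a}t_j\}$. The map $t_i\mapsto c_i$ is an isomorphism of transition graphs. Apply (1) to $T$ and to $\{c_0,\dots,c_{m-1}\}$.

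(ii) By (1), a formula can be evaluated for an $N$-system within $T=\{c_0,\dots,c_{N-1}\}$. There every clause of the definition ranges over a finite set. □

## 2 Synthesis algorithm

The algorithm knows the target process only through a sequence of formulae of the following kind.

**Definition 2** *An* enumeration of facts *is a sequence $f_1,f_2,\dots$ of closed formulae, called* facts, *such that for every modal formula $g$, some $f_n$ is logically equivalent to $g$ or to $\neg g$.*

An enumeration in the sense of [7, Definition 5] contains $g$ or $\neg g$ for every closed formula $g$. It therefore satisfies Definition 2. It still does after negations are eliminated and the formulae outside the fragment of [7] are omitted.

Synthesis in the limit from modal facts was studied by Togashi and Kimura [12], and synthesis from a fragment with $\nu$ by Kimura, Togashi and Shiratori [5, 6]. The program of [7] admits $\vee$ and $\mu$ too, provided that no fixed point occurs inside a $\mu$ and no $\mu$ occurs inside a $\nu$. It creates and merges process constants as it unfolds a formula, and it colors paths in order to detect endless unfolding. Its termination proof is a sketch with seven cases, three of which are referred to another paper. Convergence is then deduced with the help of characteristic formulae. The related works [2, 11] learn transition systems in a different model, in which the learner asks queries.

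Two examples show why a repair is necessary. Clause labels refer to [7, Fig. 1]. We execute the clauses in Prolog order and take the auxiliary predicates as they are described there.

*Divergence.* Let the target be $\mathbf 0$, and let the first fact be the admissible formula $\mu x.(\langle a\rangle x\vee[a]\mathbf{ff})$. The preprocessing does not affect it, since its body has no conjunction and does contain a box. Clause (g) selects $\langle a\rangle x$, clause (d\*) creates a new constant, and clause (c\*) unfolds $x$ at that constant. The graph is a simple path with a single color, so the tests for colored cycles and overlapped μ-paths do not intervene. These steps repeat forever, building $c_0\xrightarrow{a}c_1\xrightarrow{a}\cdots$, and nothing is output.

*Loss of an earlier fact.* The facts $[b]\mathbf{ff}$, $\langle a\rangle\langle b\rangle\mathbf{tt}$, $\nu x.\langle a\rangle x$ hold for $a.c$, where $c\stackrel{\rm def}{=}a.c+b.\mathbf 0$. The first two produce $c_0\xrightarrow{a}c_1\xrightarrow{b}c_2$. For the third, clause (b\*) merges $c_1$ into $c_0$ and rechecks only the formula stored at $c_1$, which is $\mathbf{tt}$. The output can perform $b$, contrary to the first fact.

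The repair has two rules: keep the current process until a fact refutes it, and allow another constant only when the present number cannot suffice. This is an instance of Gold's identification by enumeration [3], which also underlies Shapiro's model inference [10]. The first rule is Angluin's conservativeness [1], and the second is familiar from bounded synthesis [9]. The method is not new. Our observation is that it gives all the guarantees stated in [7].

**Algorithm 1 (Repaired synthesis algorithm)**

**Input:** *Closed formulae $f_1,f_2,\dots$, read one at a time.*

**Output:** *Processes $p_1,p_2,\dots$, each given as a system.*

**Procedure:** *Start with $N=1$ and the empty system $S$. In round $n=1,2,\dots$ do the following.*

1. *Read $f_n$. If $S\models f_n$, go to step 3.*
2. *Search for an $N$-system satisfying $f_1,\dots,f_n$. If there is none, increase $N$ by one and repeat this step. Otherwise let $S$ be the system found.*
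3. *Output $p_n=S$.*

By Proposition 1(ii), step 1 is effective, and each search in step 2 can be done by testing the finitely many $N$-systems. The proofs below apply equally to any other terminating search that finds a suitable $N$-system whenever one exists.

**Theorem 3** *Suppose that some process satisfies $f_1,\dots,f_n$. Then Algorithm 1 completes round $n$, and $p_n$ satisfies $f_1,\dots,f_n$.*

**Proof.** By Proposition 1(i), some $m$-system satisfies $f_1,\dots,f_n$. During the first $n$ rounds a search with $N=m$ cannot fail. So $N$ stays at most $m$, and these rounds terminate. In round $k\le n$, either $S$ is replaced by a system satisfying $f_1,\dots,f_k$, or it is kept. If it is kept, it satisfies $f_k$ by step 1 and the earlier formulae by induction. □

It remains to examine the infinite sequence of outputs.

**Definition 4** *A sequence $p_1,p_2,\dots$* converges in the limit *to $p'$ if $p_n=p'$ for all sufficiently large $n$.*

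The next lemma is one direction of the theorem of Hennessy and Milner [4], with its standard proof.

**Lemma 5** *If processes $p$ and $p'$ satisfy the same enumeration of facts, then $p\sim p'$.*

**Proof.** Write $r\,R\,s$ when $r$ and $s$ satisfy the same modal formulae. The relation $R$ is symmetric, and $p\,R\,p'$ by Definition 2.

Let $r\,R\,s$ and $r\xrightarrow{a}r'$, and let $s_1,\dots,s_k$ be the finitely many $a$-successors of $s$. Suppose that $r'\,R\,s_i$ holds for no $i$. Modal formulae are closed under negation, so for each $i$ there is a modal $g_i$ that is true of $r'$ and false of $s_i$. Then $\langle a\rangle(g_1\wedge\dots\wedge g_k)$, with the empty conjunction read as $\mathbf{tt}$, is true of $r$ and false of $s$. This contradicts $r\,R\,s$. Hence $R$ is a strong bisimulation. □

We can now prove the main theorem.

**Theorem 6** *If the input is an enumeration of facts satisfied by a process $p$, then the outputs of Algorithm 1 converge in the limit to a process $p'$ with $p\sim p'$.*

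**Proof.** Every round terminates by Theorem 3. By Proposition 1(i), a single $m$-system satisfies all the facts. So $N$ never exceeds $m$, and all outputs belong to one finite set of systems.

A system is replaced only when it violates a fact, and by Theorem 3 it is never output afterwards. Hence there are only finitely many replacements, and the outputs converge to some $p'$. By Theorem 3, $p'$ satisfies every fact. Lemma 5 gives $p\sim p'$. □

The proof of the synthesis theorem is now complete. We add that the repair can keep the working style of [7], in which the formulae direct the addition of transitions to the current process and a contradiction causes backtracking. The rest of this section describes such a search for step 2. Nothing above depends on it.

Fix $N$. Use the dual operators to write each fact $f$ without negation. Then, working from the inside out, replace each $\mu x.g(x)$ by the $N$-fold iterate $g^N(\mathbf{ff})$ and each $\nu x.g(x)$ by $g^N(\mathbf{tt})$. Call the resulting modal formula $f^{(N)}$. A monotone map on the subsets of an $N$-element set reaches its least fixed point from the empty set, and its greatest from the full set, within $N$ iterations. So by (1), $f$ and $f^{(N)}$ hold for the same $N$-systems.

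The fixed point clauses and the colors of [7] are now unnecessary. Fig. 1 is adapted from its remaining clauses (a) and (d)–(g). It works on a set $E$ of triples and on sets $C_0,\dots,C_{N-1}$ of box formulae. Each loop ranges over the elements present when that loop starts.

```
makeproc(i, tt):     succeed.
makeproc(i, ff):     fail.
makeproc(i, f ∧ g):  makeproc(i, f); makeproc(i, g).
makeproc(i, f ∨ g):  choose makeproc(i, f) or makeproc(i, g).
makeproc(i, [a]f):   add [a]f to C_i;
                     for each j with (i,a,j) in E: makeproc(j, f).
makeproc(i, ⟨a⟩f):   choose j with 0 ≤ j < N;
                     if (i,a,j) is not in E:
                         add (i,a,j) to E;
                         for each [a]g in C_i: makeproc(j, g);
                     makeproc(j, f).
```

Fig. 1. A search directed by the formulae.

A *run* for $f_1,\dots,f_n$ starts with all the sets empty and calls $\mathit{makeproc}(0,f_k^{(N)})$ for $k=1,\dots,n$ in turn. It stops if a call fails.

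**Proposition 7** *For fixed $N$ and closed formulae $f_1,\dots,f_n$, the following hold.*

(i) *The tree of all runs is finite.*

(ii) *At the end of a successful run, the $N$-system $E$ satisfies $f_1,\dots,f_n$.*

(iii) *If some $N$-system satisfies $f_1,\dots,f_n$, then some run succeeds.*

**Proof.** (i) Assign to each call the pair consisting of the number of triples missing from $E$ on entry and the size of its formula. Along a run $E$ only grows. Each subcall either has a smaller formula or follows the addition of a triple, so its pair is lexicographically smaller than that of its caller. All choices and loops are finite, and the claim follows by induction on the pair.

(ii) We show by induction on $f$ that $c_i\models f$ in the final system for every call $\mathit{makeproc}(i,f)$ of the run. All cases except $f=[a]g$ follow directly from Fig. 1. In that case, let $(i,a,j)$ belong to the final $E$. Consider the insertion of this triple into $E$ and the insertion of $[a]g$ into $C_i$. Whichever came later caused the call $\mathit{makeproc}(j,g)$, so $c_j\models g$.

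(iii) Let $S'$ be such a system. We keep the invariant that $E\subseteq S'$ and that $c_i\models f$ in $S'$ for every call $\mathit{makeproc}(i,f)$ made so far. In particular, every formula in $C_i$ holds at $c_i$ in $S'$. At a disjunction, choose a disjunct that is true in $S'$. At $\langle a\rangle f$, choose $j$ with $(i,a,j)\in S'$ and $c_j\models f$ in $S'$. Every clause then preserves the invariant, so no call is made on $\mathbf{ff}$. By (i), the run ends successfully. □

Thus a depth-first traversal of the runs implements the search in step 2. While $N$ is unchanged, the traversal can resume from its last successful run with the facts read since then, because every run earlier in the traversal has already failed on the earlier facts. This search extends the current process, backtracks on a contradiction, and starts afresh only when $N$ increases. Theorems 3 and 6 apply to it unchanged.

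## 3 Conclusion

We have proved the termination and convergence statements of [7] for a repaired algorithm, for all recursive processes over a finite alphabet and with arbitrary nesting of fixed points in the facts. Both statements come from one bound: the algorithm never needs more constants than the target has reachable states. The proof uses no coloring of paths, no characteristic formulae, no deductive system and no validity test. We make no claim of efficiency, since there are $2^{|\mathcal A|N^2}$ systems on $N$ constants and the formulae $f^{(N)}$ can be very large.
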